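# Distributed Broadcast on General Hypergraphs with Three Segments per Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed broadcast, $V$ users each store some of $W$ data segments and exchange linear combinations until everyone knows all of them. Cao, Shao, Yang and Dobre showed that coding saves at most $\Delta$ broadcasts, where $\Delta$ is the min-cut capacity of the storage hypergraph, and that quasi-trees attain this bound. We ask how much of the saving survives on general hypergraphs when a broadcast combines at most $d$ of the sender's initially stored segments. For $d=2$, the best saving is the maximum number of disjoint spanning quasi-trees, which can be one for arbitrarily large $\Delta$. Our main result is that $d=3$ saves at least $\lfloor\Delta/160\rfloor$ broadcasts whenever $\Delta$ exceeds an absolute constant, however many users there are. This holds over the reals and over every field with more than $V$ elements. Conversely, no fixed $d\ge2$ guarantees more than a fraction $1-2/d$ of $\Delta$, even on hypergraphs where unrestricted codes save $\Delta$.

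## I. Introduction

When the users of a network hold overlapping parts of a file, coding lets them complete their copies with fewer broadcasts than there are segments. The price is computation, since a sender must read and combine several segments for each broadcast. This paper studies how few segments per broadcast are enough to retain the benefit.

Cao, Shao, Yang and Dobre [1] describe the storage pattern by a hypergraph and bound the saving by its min-cut capacity $\Delta$. Their distributed broadcast for quasi-trees (DBQT) algorithm attains the bound on minimally connected hypergraphs. On other hypergraphs, they delete edges until a quasi-tree remains and evaluate the result by simulation.

The problem is also known as cooperative data exchange [2], and its unrestricted optimum is well understood [3], [4]. The closest result on sparse schemes is due to Li and Gastpar [5]. They attain the optimal saving $g$ with $g+1$ segments in every broadcast, so their broadcasts become denser as the saving grows.

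Schemes that combine only two segments come from packing. Nitinawarat and Narayan [6] pack trees in graphs, and Mukherjee, Chatterjee and Sethi [7] develop packing schemes for certain uniform hypergraphs. A general hypergraph has $\Omega(\Delta/\log V)$ disjoint connected spanning partial hypergraphs, and this order is tight [8]. No value of $\Delta$ forces even two [9]. A similar logarithmic factor separates routing from unrestricted network coding in vertex-connected graphs [10]. To our knowledge, no scheme with a bounded number of segments per broadcast was known to avoid this loss.

This paper makes three contributions.

- We show that coding with two segments per broadcast is equivalent to packing spanning quasi-trees. Hence the reduction to quasi-trees can save a single broadcast where the optimum saves $\Delta$.
- We give hypergraphs on which the min-cut bound is attained, but $d$ segments per broadcast save at most $(1-2/d+\varepsilon)\Delta$.
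- As the main result, we prove that three segments per broadcast save $\Omega(\Delta)$ on every hypergraph, over any field with more than $V$ elements. The constant is absolute. The proof establishes existence and does not give a polynomial-time construction.

*Notations:* $[V]=\{1,\dots,V\}$. The weight of a row or column is its number of nonzero entries. We write $F+e$ and $F-e$ for adding and removing one element.

## II. Problem Formulation

**Data segments:** There are $W$ independent segments, which are vectors of equal length over a field $\mathbb F$. Segments are never split. As in [1], $\mathbb F=\mathbb R$ unless stated otherwise.

**Users:** There are $V\ge2$ users. User $v$ initially stores a set $\mathcal A_v$ of segments, and every segment is stored somewhere. For $U\subseteq[V]$, put $\mathcal A_U=\bigcup_{v\in U}\mathcal A_v$.

**Broadcasts:** In each slot, one user sends a linear combination to all the others. A scheme has *width* $d$ if every broadcast combines at most $d$ segments initially stored by its sender.

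A scheme with $T$ broadcasts is described by a $T\times W$ coefficient matrix. User $v$ can decode exactly when the columns outside $\mathcal A_v$ are linearly independent. Equivalently, no nonzero kernel vector vanishes on $\mathcal A_v$. The scheme is *valid* if every user can decode, and its *saving* is $W-T$.

Let $G_d$ be the largest saving of a valid scheme of width $d$, and $G^*$ the largest saving with no restriction on width.

## III. A Hypergraph Representation

### A. Definitions

The storage hypergraph $\mathcal H$ has the users as vertices. Each segment gives one edge, consisting of the users that store it. Thus an edge of weight $w$ in [1] becomes $w$ parallel edges. We also allow edges of size $1$ and $V$. The *min-cut capacity* is

$$\Delta=\min_{\emptyset\ne U\subsetneq[V]}\big|\mathcal A_U\cap\mathcal A_{[V]\setminus U}\big|.$$

The users in $U$ need at least $W-|\mathcal A_U|$ broadcasts from the other side. Adding the two directions gives the bound of [1]:

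$$G_d\le G^*\le\Delta. \tag{1}$$

A *spanning quasi-tree* is a minimal set of edges that connects all users. Two segments are *adjacent* if some user stores both. A set of segments is *linked* if it is connected under this adjacency.

For a linked set of $n$ segments, the users can broadcast the $n-1$ differences along a spanning tree of the adjacency graph. Afterwards, any one segment of the set determines the others. We call this *sending the differences* of the set.

### B. Examples

For $1\le\Delta<W$, let $\mathcal H(W,\Delta)$ have one user for every $\Delta$-subset of the segments, and one more user who stores everything. Its min-cut capacity is $\Delta$. The last user can send the rows of a $(W-\Delta)\times W$ Vandermonde matrix, so $G^*=\Delta$.

### C. Lower bounds on the number of broadcasts

**Theorem III.1.** *On every hypergraph, $G_2$ is the maximum number of edge-disjoint spanning quasi-trees. In particular, for $\Delta\ge2$, the hypergraph $\mathcal H(2\Delta-1,\Delta)$ has $G_2=1$ and $G^*=\Delta$.*

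*Proof.* Given disjoint spanning quasi-trees, send the differences of each, and send all other segments uncoded. Each quasi-tree saves one broadcast.

Conversely, take a valid scheme of width two, and join two segments if they occur in the same broadcast. The kernel is a direct sum over the components of this graph, and each component contributes dimension at most one. So at least $W-T$ components support a nonzero kernel vector. Each of these is linked and, by validity, meets every $\mathcal A_v$. It therefore contains a spanning quasi-tree.

In the example, a set that meets every $\Delta$-subset contains at least $\Delta$ of the $2\Delta-1$ segments. No two such sets are disjoint. ∎

A weighted quasi-tree with smallest edge weight $w$ contains $w$ disjoint spanning quasi-trees, and DBQT saves $w$ on it. So running DBQT on any family of segment-disjoint spanning quasi-trees, with the remaining segments uncoded, never saves more than $G_2$.

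The fraction $1-2/d$ in the next theorem is also the limiting rate found by Balaji, Kini and Kumar [11] for codes that recover erasures sequentially. We use a similar peeling of the matrix, but make no assumption on the decoder.

**Theorem III.2.** *For every $d\ge2$ and $\varepsilon>0$, there are hypergraphs with arbitrarily large $\Delta$ such that $G^*=\Delta$ and $G_d\le(1-2/d+\varepsilon)\Delta$.*

*Proof.* Fix a positive integer $J$, put $t=(J+1)^J$, and consider $\mathcal H(W,W-t)$. Take a valid scheme of width $d$ with $T\le W$. Any $t$ of its columns are independent.

Delete the columns of weight greater than $J$, of which there are at most $dW/J$, and call the result $\mathbf M_0$. Its number of columns minus its number of rows is some $h\ge W-T-dW/J$.

Obtain $\mathbf M_{i+1}$ from $\mathbf M_i$ as follows. For each row containing the only nonzero entry of some column, delete the row and one such column, called its *pivot*. This preserves $h$.

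Pad the columns of $\mathbf M_i$ with zeros in the deleted rows. Each padded column equals the corresponding column of $\mathbf M_0$ plus a combination of at most $(J+1)^i-1$ previously deleted columns of $\mathbf M_0$. This follows by induction, since passing to $\mathbf M_{i+1}$ subtracts multiples of at most $J$ padded pivots.

Consequently, $\mathbf M_i$ has no zero column for $i\le J$. For $i<J$, every column of weight one must then be a pivot, as it would otherwise become zero. So some $\mathbf M_i$ with $i<J$ has at most $W/J$ columns of weight one. If it has $W'$ columns, counting nonzero entries gives $d(W'-h)\ge2W'-W/J$. Hence

$$W-T\le\Big(1-\frac2d+\frac{d+1}{J}\Big)W.$$

Choose $J$ large and then $W$ large. ∎

## IV. Distributed Broadcast for General Hypergraphs

**Theorem IV.1.** *There is an absolute constant $\Delta_0$ such that every hypergraph with $\Delta\ge\Delta_0$ satisfies*

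$$G_3\ge\lfloor\Delta/160\rfloor$$

*over $\mathbb R$ and over every field with more than $V$ elements.*

Since $G_3\ge G_2\ge1$ whenever $\Delta\ge1$, it follows that $c\Delta\le G_3\le\Delta$ on all hypergraphs over these fields, for an absolute $c>0$.

Throughout this section, put $g=\lfloor\Delta/160\rfloor$ and $k=20g$, so that $8k\le\Delta$. The construction has three stages.

1. Select disjoint blocks of segments, each stored by one user. They give the *hubs* (Section IV-A).
2. Merge segments into classes until the hubs overlap enough, while every user still meets at least $k$ classes (Section IV-B).
3. Send the differences of each class, and place a code of width three on each hub (Section IV-C).

The second stage is the main difficulty. There may be arbitrarily many users, and none of them may have all its segments merged into a few classes.

### A. Hubs

We use a theorem of Hind and Oellermann [12]; see also [13, Theorem 1.3]. Suppose that every two terminals of a graph are joined by $\ell$ paths that share no edge and no non-terminal vertex. Then, for each edge between non-terminals, either deleting it or contracting it preserves this property.

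In the next lemma, an *item* is a linked set of segments. A user *holds* an item if it stores one of its segments. A hub is a set of items, and it holds exactly those items. Users and hubs are both called *holders*.

**Lemma IV.2.** *There is a nonempty family of disjoint items, partitioned into hubs of $6k$ items each, such that:*

- *(H1) for each hub, some user holds all its items;*
- *(H2) every holder holds at least $2k$ items;*
- *(H3) if the holders are split into two sides, each containing a hub, then at least $6k$ items are held on both sides.*

*Proof.* Choose a maximal family of disjoint blocks of $6k$ segments, each contained in some $\mathcal A_v$. Every user stores at least $\Delta\ge8k$ segments, and fewer than $6k$ of them lie outside the blocks. So every user stores at least $2k$ block segments.

The adjacency graph stays connected when fewer than $\Delta$ segments are deleted. Indeed, the surviving segments of each user form a nonempty clique. A disconnection would therefore split the users into two sides that share only deleted segments. By Menger's theorem, any two blocks are joined by $6k$ vertex-disjoint paths.

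Add one terminal per block, adjacent to its segments. While some non-terminal vertex containing no block segment has an incident edge, delete or contract that edge according to the theorem above, with $\ell=6k$. Its other end is a non-terminal, since terminals are adjacent only to vertices containing block segments.

At the end, discard the isolated vertices. Each remaining non-terminal is a linked set with exactly one block segment. These sets are the items, and the blocks define the hubs. Properties (H1) and (H2) follow.

For (H3), take the $6k$ paths between two hubs on opposite sides. Consecutive items on a path have a common user, and an item next to a terminal is held by that hub. So each path contains an item held on both sides. ∎

### B. Merging items into classes

We use two facts about matroids. The first is due to Edmonds and Rota [14, Section 11.1]. If $f$ is a nondecreasing integer-valued submodular function, then the sets $I$ with $|I'|\le f(I')$ for all nonempty $I'\subseteq I$ are the independent sets of a matroid. Our instance is the incidence matroid of Whiteley [15].

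The second is a matroid form of Haxell's matching condition [16], in the spirit of Aharoni and Berger [17]. The Appendix proves it by Haxell's method.

**Lemma IV.3.** *Let each element of a finite matroid of rank $r$ have a footprint consisting of one or two points of a set $L$. Suppose that, for every $Z\subseteq L$, the elements whose footprints avoid $Z$ have rank at least $r-|Z|/3$. Then some base has pairwise disjoint footprints.*

We consider partitions of the items into *classes*, where the segments of each class form a linked set. Write $[x]$ for the class of item $x$. A holder *meets* a class if it holds one of its items.

Let $\mathcal Q$ be the set of hubs. For nonempty $X\subseteq\mathcal Q$, let $N(X)$ be the set of classes met by hubs in $X$, and put

$$\sigma(X)=|N(X)|-5k|X|-k.$$

**Lemma IV.4.** *There is a partition into classes with $\sigma(\mathcal Q)=0$ such that:*

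- *(P1) no class contains three items of one holder;*
- *(P2) $\sigma(X)\ge0$ for every nonempty $X\subseteq\mathcal Q$.*

*Proof.* We start from singleton classes, which satisfy (P1) and (P2), and merge in rounds.

*Step 1: The invariant.* Suppose (P1) and (P2) hold. Call $X$ *tight* if $\sigma(X)=0$. Single hubs are tight, because they have $6k$ items. By submodularity, the union of two intersecting tight sets is tight. So the maximal tight sets partition $\mathcal Q$. We call them *groups*, and write $K(y)$ for the group containing the hub of item $y$.

Distinct groups share fewer than $k$ classes, since

$$0<\sigma(K\cup K')=k-|N(K)\cap N(K')|.$$

A group $K$ is the *home* of a holder if $N(K)$ contains every class that the holder meets. Every holder meets at least $k$ classes, by (H2) and (P1), so it has at most one home. The home of a hub is its group.

An item is *settled* if all its holders have one and the same home. Otherwise it is *live*. We also maintain the following property, which is trivial initially.

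- *(P3) Each class contains at most one live item.*

If there is only one group, we are done. Suppose there are $p\ge2$ groups. It suffices to find a round that preserves (P1)–(P3) and reduces the number of live items.

*Step 2: Many items are available.* Call a class *private* if only one group meets it. Let $B$ be the set of items that lie in private classes and are held by some user without a home. Put

$$s=\sum_K|N(K)|-|N(\mathcal Q)|=k(p-1)-\sigma(\mathcal Q).$$

There are at most $2s$ pairs consisting of a group and a non-private class that it meets.

Fix a group $K$, and apply (H3) with the holders whose home is $K$ on one side. At least $6k$ items are held on both sides. They are live, so they lie in distinct classes of $N(K)$. If such an item has a private class, its holders on the other side have no home, and the item belongs to $B$. Summing over the groups gives

$$|B|\ge6kp-2s>6\sigma(\mathcal Q). \tag{2}$$

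*Step 3: A matroid of possible merges.* An *arc* is an ordered pair $(x,y)$ of distinct items, with $y\in B$, that are both held by one user without a home. Its *tail* $x$ and *head* $y$ are live.

Let $F$ be a set of arcs and $X$ a nonempty union of groups. Let $F_X$ consist of the arcs $(x,y)\in F$ with $K(y)\subseteq X$. Let $N_F(X)$ be $N(X)$ together with the tail classes of $F_X$, and put

$$\sigma_F(X)=|N_F(X)|-|F_X|-5k|X|-k.$$

Call $F$ *independent* if $\sigma_F(X)\ge0$ for all such $X$. We check that this defines a matroid $M$.

Let $I_0$ have one element labelled $(c,K)$ for each group $K$ and each $c\in N(K)$. Give the arc $(x,y)$ the label $([x],K(y))$. On $I_0$ together with the arcs, apply the Edmonds–Rota theorem to

$$f(I)=\#\{\text{classes in labels of }I\}+k\cdot\#\{\text{groups in labels of }I\}-k.$$

Adding an element whose group already occurs cannot increase $f(I)-|I|$. So, among subsets of $I_0\cup F$ whose groups have union $X$, this difference is smallest when all elements at those groups are taken. Its value is then $\sigma_F(X)$, because each group is tight. Hence $I_0\cup F$ is independent exactly when $F$ is. By (P2), $I_0$ is independent, and contracting it gives $M$.

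Write $r$ for the rank function of $M$. Since $\sigma_F(\mathcal Q)=\sigma(\mathcal Q)-|F|$, all ranks are at most $\sigma(\mathcal Q)$.

If an independent set $F$ spans an arc $(x,y)\notin F$, then adding the arc makes some $\sigma_F(X)$ negative. For this $X$,

$$K(y)\subseteq X,\qquad \sigma_F(X)=0,\qquad [x]\in N_F(X). \tag{3}$$

*Step 4: Choosing the merges.* For $L\subseteq B$, let $E(L)$ be the set of arcs with head in $L$, and $E_1(L)$ the set of arcs with both ends in $L$. Choose $L$ to maximize

$$|L|-3r(E(L))-3r(E_1(L)). \tag{4}$$

By (2), this is positive at $B$, so $L\ne\emptyset$.

On $E(L)$, form the direct sum

$$M'=\big(M|E_1(L)\big)\oplus\big((M|E(L))/E_1(L)\big),$$

which has rank $r(E(L))$. Let the footprint of an arc be its set of ends in $L$. For $Z\subseteq L$, the arcs whose footprints avoid $Z$ have $M'$-rank

$$r(E_1(L\setminus Z))+r\big(E_1(L)\cup E(L\setminus Z)\big)-r(E_1(L)).$$

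The middle term is at least $r(E(L\setminus Z))$. Comparing (4) at $L$ and at $L\setminus Z$ shows that the whole expression is at least $r(E(L))-|Z|/3$.

Lemma IV.3 now gives a base $F$ of $M'$ with disjoint footprints. In $M$, the set $F$ is a base of $E(L)$, and $F_1=F\cap E_1(L)$ is a base of $E_1(L)$. The heads of $F$ are distinct, and no head is a tail. By (P3), distinct ends of arcs lie in distinct classes.

For each arc of $F$, merge the class of its head into the class of its tail. The new classes are linked. Below, groups, homes and live items refer to the old partition unless we call them new.

*Step 5: (P2) is preserved.* Let $\sigma'$ be the new function. Head classes are private, so a union $X$ of groups meets exactly $|N_F(X)|-|F_X|$ new classes. Thus $\sigma'(X)=\sigma_F(X)\ge0$ for such $X$.

In particular, the number of classes met by a group does not drop. So no two classes met by one group are merged, and $\sigma'=\sigma$ on the subsets of a group.

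If an arbitrary $X$ intersects a group $K$, then

$$\sigma'(X\cup K)\le\sigma'(X)+\sigma'(K)-\sigma'(X\cap K)\le\sigma'(X).$$

Repeating this enlarges $X$ to a union of groups, which proves $\sigma'(X)\ge0$.

Every group remains tight and so lies in a new group. Hence settled items remain settled.

*Step 6: (P1) is preserved.* For a holder with a home, no two of the classes it meets are merged. A user without a home holds only live items. The live items in a merged class are one tail and its heads. It is therefore enough to show that such a user cannot hold distinct items $y,y'$ with $(x,y),(x,y')\in F$.

Suppose it does. Since the footprints are disjoint, $x\notin L$, and neither $y$ nor $y'$ is an end of an arc of $F_1$. The arc $(y',y)$ lies in $E_1(L)\setminus F_1$, so (3) applies to it and $F_1$. We obtain $X\supseteq K(y)$ with $\sigma_{F_1}(X)=0$ and $[y']\in N_{F_1}(X)$.

The class $[y']$ is private and is not a tail class of $F_1$, so $K(y')\subseteq X$. Adding $(x,y)$ and $(x,y')$ to $F_1$ then adds two arcs at $X$ and at most one class. This contradicts the independence of $F$.

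*Step 7: (P3) is preserved, and the round makes progress.* Let $y\in L$, and let $K^*$ be the new group containing $K(y)$. We show that every holder of $y$ has new home $K^*$.

If the holder had a home, that home was $K(y)$, because $[y]$ is private. Otherwise, each other item $x$ of the holder gives an arc $(x,y)\in E(L)$. If this arc is in $F$, the new class of $x$ contains $y$, so $K^*$ meets it. If not, (3) gives a set $X\supseteq K(y)$ that is tight in the new partition and meets the new class of $x$. Then $X\subseteq K^*$, so again $K^*$ meets that class.

Thus all items of $L$ become settled. This includes all heads of $F$, which proves (P3). Since $L$ was a nonempty set of live items, the number of live items decreases. ∎

### C. Coded broadcast

As in expander codes [18], the code on each hub comes from a sparse graph. We use the following consequence of a theorem of Bollobás [19]. For all sufficiently large $n$, there is a 4-regular graph on $n$ vertices in which every set of $u\le n/2$ vertices has at least $2u/5$ boundary edges. This is the only reason for the threshold $\Delta_0$.

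**Lemma IV.5.** *For all sufficiently large $k$, there is a directed graph on $k$ inputs and $5k$ gates, in which each gate reads two other nodes, with the following property. For every node set $A$, the number $b$ of gates in $A$ that read a node outside $A$ satisfies*

$$20b\ge\min\big\{\#(\text{gates in }A),\ \#(\text{inputs outside }A)\big\}.$$

The graph may have directed cycles.

*Proof.* Take the 4-regular graph above on $4k$ vertices, and orient it along an Euler tour. Each vertex is a gate that reads its two in-neighbours. By Hall's theorem, there are $k$ directed edges $u_i\to u_i'$ with distinct tails and distinct heads. Subdivide the $i$-th one by a new gate $z_i$, which reads $u_i$ and input $i$. The gate $u_i'$ now reads $z_i$ in place of $u_i$.

Let $a$ and $\bar a$ count the original vertices inside and outside $A$. Write $b=b'+b''$, where $b'$ counts original gates and $b''$ counts new ones.

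The orientation is Eulerian, so at least $\min(a,\bar a)/5$ original edges enter $A$. For each of them, its head or its subdividing gate is counted in $b$. Hence

$$\min(a,\bar a)\le10b'+5b''.$$

Suppose $a\le\bar a$. Every uncounted $z_i\in A$ has $u_i\in A$, so $A$ contains at most $2a+b''\le20b$ gates.

Suppose $\bar a<a$. If input $i$ is outside $A$, then $z_i$ is counted, or $u_i'$ is counted, or $u_i'\notin A$. So at most $b+\bar a\le11b$ inputs are outside $A$. ∎

Take the classes from Lemma IV.4, and choose one hub as the *root*. By (P2) and Hall's theorem, we can assign to each hub $5k$ classes that it meets, and to the root $k$ further classes that it meets, all distinct. Since $\sigma(\mathcal Q)=0$, every class is assigned.

Each hub meets exactly $6k$ classes. Its $5k$ assigned classes are its *gates*, and the other $k$ are its *inputs*. Thus every class is either a gate of exactly one hub or an input of the root.

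Place a copy of the graph from Lemma IV.5 on each hub. Divide the root's inputs into $g$ bundles of twenty. In each bundle, call one class a *source* and let the other nineteen read it.

For a set $A$ of classes, let $\partial A$ consist of the classes in $A$ that are sources or read a class outside $A$.

**Lemma IV.6.** *If $|A|\ge k$, then $|\partial A|\ge g$.*

*Proof.* Let $b_Q$ count the gates of hub $Q$ in $\partial A$, and let $b_0$ count the root's inputs in $\partial A$. A bundle that meets $A$ also meets $\partial A$. So $A$ contains at most $20b_0$ inputs of the root.

Let $R$ be the set of hubs $Q$ with more than $20b_Q$ gates in $A$. The number of classes in $A$ that are not gates of hubs in $R$ is at most

$$20b_0+20\sum_{Q\notin R}b_Q. \tag{5}$$

If $R=\emptyset$, this gives $k\le|A|\le20|\partial A|$.

Otherwise, by (P2), at least $k$ classes of $N(R)$ are not gates of hubs in $R$. Those in $A$ are bounded by (5). Those outside $A$ are inputs of hubs in $R$, and by Lemma IV.5 there are at most $20\sum_{Q\in R}b_Q$ of them. Again $k\le20|\partial A|$. ∎

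*Proof of Theorem IV.1.* Make the following broadcasts.

1. Send uncoded every segment that lies in no class.
2. Send the differences of every class.
3. For every class other than a source, send a linear combination of one segment from that class and one from each class that it reads.

A broadcast of the third kind involves at most three classes, all met by one hub. By (H1), a single user stores a segment from each of them and can send it. So the scheme has width three. If there are $n$ classes, it uses $(W-n)+(n-g)=W-g$ broadcasts.

It remains to choose the coefficients of the third kind. Treat them as independent variables in a matrix $\mathbf C$, with one row per non-source class and one column per class. The first two kinds force every kernel vector to be constant on each class and zero elsewhere. So user $v$ can decode if the columns of $\mathbf C$ for the classes it does not meet are independent.

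Let $Y$ be any set of such classes, and let $A$ be its complement. The user meets at least $k$ classes, by (H2) and (P1), so $|A|\ge k$. The rows with a variable in a column of $Y$ belong to the non-sources in $Y$ and the non-sources in $\partial A$. Every source lies in exactly one of $Y$ and $\partial A$. By Lemma IV.6, the number of these rows is

$$|Y|+|\partial A|-g\ge|Y|.$$

By Hall's theorem, the columns that $v$ does not meet can be matched to distinct rows. The corresponding minor is a nonzero polynomial of degree at most one in each variable.

As in algebraic network coding [20], multiply these minors over all users. The product is nonzero and has degree at most $V$ in each variable. It therefore takes a nonzero value over any field with more than $V$ elements. With those coefficients, every user decodes. ∎

### D. Computational complexity

Once the scheme is fixed, encoding takes at most $3W$ scalar–vector multiplications in total, regardless of $V$ and $\Delta$. Each user decodes by solving a sparse linear system. We do not claim that the scheme can be found in polynomial time. The proof gives no efficient procedure for maximizing (4) or for finding the base in Lemma IV.3.

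## V. Conclusions

Packing quasi-trees achieves exactly what two segments per broadcast can achieve, and it guarantees no positive fraction of the min-cut saving. A third segment is enough for a fixed positive fraction on every hypergraph.

Let $\gamma_d$ be the limit inferior of $G_d/\Delta$ over all hypergraphs as $\Delta\to\infty$, for real linear codes. We have proved

$$\gamma_2=0,\qquad \frac1{160}\le\gamma_d\le1-\frac2d\quad(d\ge3).$$

We have not optimized the constant $1/160$. The exact value of $\gamma_3$ and an efficient construction remain open. So does the question of whether a large fixed width always achieves nearly all of $G^*$.

## Appendix: Proof of Lemma IV.3

Call an independent set with disjoint footprints a *packing*, and suppose that the largest packings have fewer than $r$ elements.

Let $F$ be a largest packing, and let $e_1,\dots,e_n$ be elements of the matroid. Let $D_i$ consist of the elements of $F$ whose footprints meet that of $e_i$, and put $D_{<i}=\bigcup_{j<i}D_j$. Let $Z_i$ be the union of the footprints of $e_1,\dots,e_i$ and of the elements of $D_1,\dots,D_i$.

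Call the sequence a *run* if:

- the footprint of each $e_i$ avoids $Z_{i-1}$;
- no $e_i$ is spanned by $F\setminus D_{<i}$;
- $D_i\ne\emptyset$ for $i<n$.

The sets $D_i$ of a run are disjoint. The run is *complete* if $n\ge1$ and $D_n=\emptyset$.

Consider an incomplete run, possibly empty, and put $t=\sum_i|D_i|\ge n$. Each $e_i$ shares a point with an element of $D_i$, so $|Z_n|\le2t+n\le3t$. The elements avoiding $Z_n$ have rank at least $r-t>|F|-t$. One of them is therefore not spanned by $F\setminus D_{<n+1}$, and it extends the run. Since $n\le t\le|F|$, every run extends to a complete one.

Among all largest packings and their complete runs, choose one with $(|D_1|,\dots,|D_n|)$ lexicographically smallest. The set $F+e_n$ has disjoint footprints and is larger than $F$, so it contains a circuit $C$ through $e_n$. As $F\setminus D_{<n}$ does not span $e_n$, the circuit meets some $D_j$ with $j<n$. Take the least such $j$ and an element $f\in C\cap D_j$.

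Then $F'=F+e_n-f$ is a largest packing. The footprint of $e_n$ avoids $Z_{n-1}$, so the sets that $F'$ associates with $e_1,\dots,e_j$ are

$$D_1,\ \dots,\ D_{j-1},\ D_j-f.$$

Since $C$ avoids $D_{<j}$, the sets $F'\setminus D_{<i}$ and $F\setminus D_{<i}$ have the same span for every $i\le j$. Thus $e_1,\dots,e_j$ is a run for $F'$. Completing it gives a lexicographically smaller sequence, a contradiction. ∎
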